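# The Constant 8/9 for Semideterministic and Cover–Kim Relay Channels with Unreliable Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinberg's outer bound for the relay channel with an unreliable helper equals the capacity region when the channel is physically degraded. We determine its worst-case accuracy on two other classes of known ordinary capacity, the semideterministic and the Cover–Kim channels. For every discrete memoryless channel in either class and every helper, the capacity region contains the outer bound scaled by 8/9. The constant is best possible in each class. It is attained by a Cover–Kim channel with 16 inputs, and approached by semideterministic channels built from points and parabolas. For the Cover–Kim class we also find the entire worst-case tradeoff between the losses with and without the helper. For primitive channels that meet the cut-set bound at every link rate, the best constant is 8/9 when the helper is fast enough to forward the relay output verbatim, and 1/2 when the helper is arbitrary.

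## I. Introduction

The capacity of the relay channel (RC) of van der Meulen [1] equals the cut-set bound in several classical cases. Cover and El Gamal [2] proved this for degraded channels, and El Gamal and Aref [3] for semideterministic channels. Cover and Kim [4] proved it for channels with a separate relay link in which the relay output is determined by the sender's input and the destination's output. The bound is not tight in general [5].

Cooperation links that may be absent were studied for broadcast and multiple access channels in [6]–[8]. In [9], Steinberg equipped the RC with an unreliable helper, an extra link from the relay to the destination. One message must always be decoded, and a second must be decoded when the helper is present. He derived an outer bound valid for every RC, and showed that it is the capacity region of the degraded RC.

We ask how far this theorem extends. The channels of [3] and [4] are natural candidates, because the cut-set bound is achievable on them both with and without the helper. Time sharing then achieves half of the outer bound, so the worst-case achievable fraction lies between 1/2 and 1. We show that it is exactly 8/9 in both classes. Thus the outer bound is not the capacity region for either class, but it never overstates the region by a factor larger than 9/8.

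The closest other work concerns broadcast channels. Itzhak and Steinberg [8] removed degradedness in a model where the relaying user must decode all messages and has no reliable link. Liang and Kramer [10], and Goldfeld, Permuter and Kramer [11], solved semideterministic models with reliable cooperation. Layered schemes for uncertain backhaul links appear in [12], [13]. We know of no earlier determination of the constants found here.

Our code combines the superposition of [9] with hash-and-forward [4] and cooperative binning [14]. The converses use Shearer's inequality [15], a telescoping identity as in [11], the counting argument of Kővári, Sós and Turán [16], and the collision argument for universal hashing [17].

## II. Problem Formulation

All alphabets are finite and logarithms are to base 2. An RC $P(y,y_1|x,x_1)$ has sender input $X$, relay input $X_1$, relay output $Y_1$ and destination output $Y$. The helper is a separate memoryless channel $P(y_2|x_2)$ of capacity $C_1$.

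A code maps independent uniform messages $m,m'$, of rates $R,R'$, to $X^n$. The relay chooses $(X_{1,i},X_{2,i})$ as a function of $Y_1^{i-1}$. One decoder recovers $m$ from $Y^n$, and another recovers $(m,m')$ from $(Y^n,Y_2^n)$. The capacity region $\mathcal C$ is the closure of the set of rate pairs for which both average error probabilities can be made to vanish.

Let $\mathcal O$ consist of the nonnegative pairs satisfying

$$
\begin{aligned}
R&\le I(U,X_1;Y),\\
R+R'&\le\min\{I(X,X_1;Y)+C_1,\ I(X;Y,Y_1|X_1),\\
&\qquad\qquad I(U,X_1;Y)+I(X;Y,Y_1|U,X_1)\}
\end{aligned}\tag{1}
$$

for some law $P(u,x,x_1)P(y,y_1|x,x_1)$. By [9, eq. (30)], $\mathcal C\subseteq\mathcal O$ for every RC. By [9, Thm. 1], equality holds if the RC is degraded, that is, if $X-(X_1,Y_1)-Y$ is a Markov chain.

We consider the following classes.

- An RC is *semideterministic* if $Y_1$ is a function of $(X,X_1)$.
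- It is *primitive* if $Y=(Y',Y'')$ and the channel law is $P(y',y_1|x)P(y''|x_1)$. The second factor is the *reliable link*.
- A primitive RC is a *Cover–Kim channel* if $Y_1$ is a function of $(X,Y')$.
- A primitive RC is *cut-set tight* if, for every $r\ge0$, replacing its reliable link by a noiseless link of rate $r$ gives ordinary capacity
$$\Gamma(r)=\max_{P(x)}\min\{I(X;Y')+r,\ I(X;Y',Y_1)\}.$$

Cover–Kim channels are cut-set tight [4, Thm. 1].

**Definition 1.** The losses $(\delta,\delta')\in[0,1]^2$ are *admissible* for a channel and helper if, for every $(R,R')\in\mathcal O$, some $(R_0,R_0')\in\mathcal C$ satisfies

$$R_0\ge(1-\delta)R,\qquad R_0+R_0'\ge(1-\delta')(R+R').$$

The *accuracy* $\rho$ is the largest $\lambda\in[0,1]$ with $\lambda\mathcal O\subseteq\mathcal C$.

**Remark 1.** The region $\mathcal C$ is convex, and bits of $m$ can be reassigned to $m'$ [9, Remark 1]. Hence $\rho\ge1-\delta$ if and only if $(\delta,\delta)$ is admissible.

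## III. Main Results

**Theorem 1.** *If*

$$\sqrt\delta+2\sqrt{\delta'}\ge1,\tag{2}$$

*then $(\delta,\delta')$ is admissible for every semideterministic or Cover–Kim channel and every helper. In particular, $\rho\ge8/9$ for these channels.*

*If (2) fails, then $(\delta,\delta')$ is inadmissible for some Cover–Kim channel and helper. Moreover, there is a Cover–Kim channel with $|\mathcal X|=16$ for which $\rho=8/9$ whenever $C_1\ge2$.*

In a semideterministic channel the sender controls exactly what the relay sees. This advantage does not improve the constant.

**Theorem 2.** *The infimum of $\rho$ over all semideterministic channels and all helpers is $8/9$.*

The last result describes what follows from tightness of the cut-set bound alone.

**Theorem 3.** *Every cut-set tight primitive RC has $\rho\ge1/2$. If also $C_1>\log|\mathcal Y_1|$, all losses satisfying (2) are admissible, so $\rho\ge8/9$. Both constants are best possible, the first even among stochastically degraded channels.*

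The theorems are proved in Sections V–VII.

**Discussion.**

1. *Source of the loss.* For all these channels, $\mathcal O$ and $\mathcal C$ have the same maximum of $R$ and the same maximum of $R+R'$, namely the two cut-set values. The loss comes from serving both helper states with one code.

2. *Extreme cases.* Taking $\delta=0$ in Theorem 1, we can keep all of $R$ and three quarters of $R+R'$. If we insist on all of $R+R'$, no positive fraction of $R$ can be guaranteed over the Cover–Kim class.

3. *Feedback.* Feeding $Y$ back to the relay gives a degraded RC with relay output $(Y,Y_1)$, whose capacity region is $\mathcal O$ by [9]. On semideterministic and Cover–Kim channels this feedback leaves the ordinary capacity unchanged. With an unreliable helper, the supremum of its multiplicative gain is $9/8$ in each class.

4. *Scope.* Within the semideterministic class, we prove sharpness of (2) at $\delta=\delta'=1/9$. We do not claim that the whole curve is sharp for that class.

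## IV. The Extremal Channels

### A. The keyed channel

Fix positive integers $a,e,h$. The inputs are $X=(X',X'')\in\mathbb F_2^{a+e}\times\mathbb F_2^h$ and $X_1\in\mathbb F_2^e$. At each use the channel draws, independently and uniformly, a set $J$ of $a$ coordinates of $X'$, a permutation $\sigma$ of $[1:e+h]$, and a key $Z\in\mathbb F_2^{e+h}$.

The bits $G=X'_J$ reach the destination in the clear. List the other input bits as $\xi_1,\dots,\xi_{e+h}$, with those of $X'$ first, and put $N_j=\xi_j+Z_{\sigma(j)}$. The outputs are

$$Y_1=Z,\qquad Y'=(J,\sigma,G,N),\qquad Y''=X_1.$$

This is a Cover–Kim channel, since $(X,Y')$ determines $Z$.

**Proposition 1.** *For $C_1\ge h$, the region $\mathcal O$ is given by $R\le a+e$ and $R+R'\le a+e+h$. The capacity region is the part of $\mathcal O$ in which*

$$eR+a(R+R')\le e(a+e)+a(a+e+h)-\frac{aeh}{e+h}.\tag{3}$$

For $(a,e,h)=(1,1,2)$ there are 16 inputs. The outer bound contains $(2,2)$, while (3) reads $2R+R'\le16/3$. Hence $\rho\le8/9$.

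### B. The parabola channel

Let $q\ge3$ be a prime power and $L=\log q$. The input is $X=(A,\Pi)$, where $\Pi$ is a polynomial of degree at most two over $\mathbb F_q$ and $A=(A_1,A_2)$ is a point on its graph. The relay input is $X_1\in\mathbb F_q$. At each use the channel draws a uniform $T\in\mathbb F_q$ and sets

$$G=A_2+TA_1,\qquad Y_1=\Pi,\qquad Y'=(T,G),\qquad Y''=X_1.$$

This channel is semideterministic.

**Proposition 2.** *For $C_1\ge2L$, we have $(2L,2L-2)\in\mathcal O$, while every pair in $\mathcal C$ satisfies*

$$2R+R'\le\tfrac{16}{3}L+3.\tag{4}$$

In particular, the additive gap between the two regions is unbounded.

### C. The two-mode channel

Fix $k\ge2$. There is no reliable link. The input is $(\mu,\xi)\in\{0,1\}\times\mathbb F_2^k$. At each use the channel draws independent uniform indices $J,J'\in[1:k]$ and keys $Z_1,\dots,Z_k\in\mathbb F_2^{k-1}$. It forms $D\in\mathbb F_2^k$ and $\eta\in\mathbb F_2^{k-1}$ as follows.

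- If $\mu=0$, then $D=\xi$ and $\eta$ is fresh uniform noise.
- If $\mu=1$, then $D_J=\xi_1$, the other bits of $D$ are fresh uniform noise, and $\eta=(\xi_2,\dots,\xi_k)$.

With $Z=(Z_1,\dots,Z_k)$ and $N=\eta+Z_{J'}$, the outputs are

$$Y_1=(J,D,Z),\qquad Y=(J,D_J,J',N).$$

**Proposition 3.** *This channel is stochastically degraded and cut-set tight. For $C_1=k-1$, we have $(1,k-1)\in\mathcal O$, while every pair in $\mathcal C$ satisfies $kR+R'\le k+2$.*

Each proposition is proved together with the theorem of the same number.

## V. Proof of Theorem 1

Both parts use the function

$$\Psi(x,t)=\delta\Big(1+\frac1x\Big)+\delta'(1+x+t)-\frac{t}{1+t}.$$

Writing it as $[\delta/x+\delta'x]+[\delta'(1+t)+1/(1+t)]+\delta-1$ and minimizing each bracket gives

$$\inf_{x,t>0}\Psi(x,t)=(\sqrt\delta+\sqrt{\delta'})^2-(1-\sqrt{\delta'})^2.$$

Thus (2) holds if and only if $\Psi(x,t)\ge0$ for all $x>0$, $t\ge0$.

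### A. Converse part

We use Shearer's inequality [15] in the following form. Let $\Lambda$ be a random set of coordinates of a vector $Z$, independent of $(Z,V)$ and containing each coordinate with probability $p$. Then

$$H(Z_\Lambda|\Lambda,V)\ge pH(Z|V).\tag{5}$$

In all converses, $\epsilon_n$ denotes a quantity that vanishes along a sequence of reliable codes.

Take such a sequence for the keyed channel. Put $W=X_1^n$, which is a function of $Z^n$, and define

$$nw=H(W),\qquad nu=H(G^n|m,J^n),\qquad\theta=\frac h{e+h}.$$

Note that $w\le e$. Since $N^n$ is uniform and independent of $(m,m',J^n,\sigma^n)$, Fano's inequality gives

$$n(R-\epsilon_n)\le I(m;G^n|J^n)+H(W)\le n(a-u+e).\tag{6}$$

For the same reason, $I(m,m';Y^n)\le n(a+w)$. Both $H(m|Y^n)$ and $H(m'|X^n)$ are $o(n)$, the latter by data processing. Therefore

$$n(R+R'-\epsilon_n)\le n(a+w)+H(X'^n|m,Y^n)+H(X''^n|X'^n,Y^n).\tag{7}$$

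By (5), $nu\ge\frac a{a+e}H(X'^n|m)$. Hence

$$H(X'^n|m,Y^n)\le H(X'^n|m,J^n,G^n)=H(X'^n|m)-nu\le\frac ea\,nu.$$

For the last term of (7), let $\Lambda=\{(i,\sigma_i(j)):i\le n,\ j\le e\}$ index the key bits that mask bits of $X'^n$. This set is independent of $(Z^n,W)$ and contains each index with probability $1-\theta$. The pair $(X'^n,Y^n)$ determines $(\Lambda,Z_\Lambda,W)$, and $(Y^n,Z^n)$ determines $X''^n$. By (5),

$$H(X''^n|X'^n,Y^n)\le H(Z^n|Z_\Lambda,\Lambda,W)\le\theta H(Z^n|W)=n(h-\theta w).$$

Substituting in (7) and using $w\le e$, we get

$$R+R'-\epsilon_n\le a+e+h-\theta e+\frac ea u.\tag{8}$$

Adding $e/n$ times (6) to $a$ times (8) eliminates $u$ and proves (3).

We next evaluate $\mathcal O$. Every input law has $I(X,X_1;Y)\le a+e$ and $I(X;Y,Y_1|X_1)\le a+e+h$. Independent uniform inputs and $U=X'$ give equality in both, with $I(U,X_1;Y)=a+e$ and $I(X;Y,Y_1|U,X_1)=h$. So $\mathcal O$ is as stated in Proposition 1.

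Suppose that $(\delta,\delta')$ is admissible for every keyed channel with $C_1=h$. Applying Definition 1 to $(a+e,h)\in\mathcal O$ and using (3) gives

$$\delta e(a+e)+\delta'a(a+e+h)\ge\frac{aeh}{e+h}.$$

This says that $\Psi(a/e,h/e)\ge0$. Thus $\Psi$ is nonnegative at all positive rational arguments, and (2) follows by continuity. ∎

### B. Direct part

Fix $(R,R')\in\mathcal O$ and a law $P(u,x,x_1)$ for which (1) holds.

For a primitive RC we may assume that $X_1$ is independent of $(U,X)$. Indeed, put $U^*=(U,X_1)$. The channel factorization gives

$$
\begin{aligned}
I(U,X_1;Y)&\le I(U^*;Y')+I(X_1;Y''),\\
I(X,X_1;Y)&\le I(X;Y')+I(X_1;Y''),\\
I(X;Y,Y_1|X_1)&\le I(X;Y',Y_1),\\
I(X;Y,Y_1|U,X_1)&=I(X;Y',Y_1|U^*).
\end{aligned}\tag{9}
$$

The right sides are the terms of (1) when $U$ is replaced by $U^*$ and the relay input by an independent copy of $X_1$.

Define

$$
\begin{gathered}
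c=I(X_1;Y),\qquad a=I(U;Y|X_1),\qquad d=I(X;Y|U,X_1),\\
e=I(U;Y_1|Y,X_1),\qquad h=I(X;Y_1|U,Y,X_1),
\end{gathered}
$$

and $g=\min\{c,e\}$. By the chain rule, (1) becomes

$$R\le a+c,\qquad R+R'\le a+d+\min\{c+C_1,\ g+h\}.\tag{10}$$

The code mixes three kinds of channel uses. The first carries both messages, the second only $m$, and the third only $m'$. The reliable relay signal is spent entirely on describing uses of the second kind.

**Lemma 1.** *Let the RC be semideterministic, or Cover–Kim with $X_1$ independent of $(U,X)$. Let $\tau_1,\tau_2,\tau_3\ge0$ sum to one, with $\tau_2(e+h)\le c$. Then $\mathcal C$ contains the pair*

$$
\begin{aligned}
R_0&=\tau_1a+\tau_2(a+d+e+h),\\
R_0'&=\tau_1d+\tau_3(a+d)+\min\{C_1,\ \tau_1h+\tau_3(e+h)\}.
\end{aligned}\tag{11}
$$

*Proof.* Let $Q$ be independent of the other variables, with $\Pr(Q=j)=\tau_j$. Let $V$ equal $U$, $X$ or a constant for $Q=1,2,3$, respectively. Let $\hat Y=Y_1$ if $Q=2$, and let $\hat Y$ be constant otherwise. In both classes there are functions $f,\hat f$ with

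$$Y_1=f(X,X_1,Y),\qquad \hat Y=\hat f(Q,V,X_1,Y).$$

We use typicality and the packing lemma as in [18].

*1) Code construction.* Fix message rates $r,r'$ and bin rates $R_2<c$, $R_2'<C_1$. Here and below, a rate whose upper limit is zero is set to zero. Independently for each of $B$ blocks of length $n$, generate:

- an i.i.d. sequence $\mathbf q$;
- words $\mathbf x_1(l)$, $l\in[1:2^{nR_2}]$, according to $P(x_1)$;
- words $\mathbf v(m|l)$, $m\in[1:2^{nr}]$, according to $P(v|q,x_1)$;
- words $\mathbf x(m'|m,l)$, $m'\in[1:2^{nr'}]$, according to $P(x|v,q,x_1)$;
- uniform random binnings $\beta$ of the sequences $\hat{\mathbf y}$ and $\beta'$ of the sequences $\mathbf y_1$, at rates $R_2$ and $R_2'$.

In the Cover–Kim case, the conditional laws of $V$ and $X$ do not involve $x_1$. We then draw the words $\mathbf v,\mathbf x$ once and use them for every $l$.

*2) Coding.* Set $l_0=l_0'=1$ and fix the messages of block $B$. After block $b$, the relay computes $l_b=\beta(\hat{\mathbf y})$ and $l_b'=\beta'(\mathbf y_1)$. In block $b+1$ it sends $\mathbf x_1(l_b)$, and conveys $l_b'$ over the helper with a channel code.

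In block $b$ the sender transmits $\mathbf x(m_b'|m_b,l_{b-1})$. In the semideterministic case it computes the relay outputs, and hence $l_{b-1}$, recursively. In the Cover–Kim case its word does not depend on $l_{b-1}$.

*3) Decoding at the destination.* The index $l_b$ is recovered from block $b+1$ by joint typicality of $\mathbf x_1(l)$ and $\mathbf y$. This succeeds because $R_2<c$. By the union bound, it suffices to analyze each remaining step with the true values of the previously decoded indices.

**Helper absent.** For block $b$, the decoder seeks the unique $m$ such that $(\mathbf q,\mathbf v(m|l_{b-1}),\mathbf x_1(l_{b-1}),\mathbf y)$ is typical and its image under $\hat f$ lies in bin $l_b$. The true message passes with probability tending to one. A false message can pass in two ways.

- Its image differs from the true $\hat{\mathbf y}$ but lies in the same bin. Together with typicality, this has probability at most $2^{-n(I(V;Y|Q,X_1)+R_2-\epsilon)}$.
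- Its image equals $\hat{\mathbf y}$. Its word is then jointly typical with $(\mathbf q,\mathbf x_1,\mathbf y,\hat{\mathbf y})$, which has probability at most $2^{-n(I(V;Y,\hat Y|Q,X_1)-\epsilon)}$.

Here $\epsilon>0$ can be made arbitrarily small. Decoding therefore succeeds if

$$r<I(V;Y|Q,X_1)+\min\{R_2,\ I(V;\hat Y|Y,Q,X_1)\}.$$

The two informations equal $\tau_1a+\tau_2(a+d)$ and $\tau_2(e+h)$.

**Helper present.** The decoder finds $m_b$ as above. It then applies the same test to the words $\mathbf x(m'|m_b,l_{b-1})$, using $f$, $\beta'$ and $l_b'$, with $\mathbf v(m_b|l_{b-1})$ included in the typicality check. The same two cases give the condition

$$r'<I(X;Y|V,Q,X_1)+\min\{R_2',\ I(X;Y_1|Y,V,Q,X_1)\}.$$

These informations equal $\tau_1d+\tau_3(a+d)$ and $\tau_1h+\tau_3(e+h)$. Letting $n\to\infty$, and then $B\to\infty$, $R_2\to c$ and $R_2'\to C_1$, proves the lemma. ∎

It remains to choose the $\tau_j$ when (2) holds. If $c\ge e+h$, take $\tau_2=1$. Then $R_0\ge R+R'$ by (10), and there is no loss.

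Otherwise take $\tau_2=c/(e+h)$. From (11),

$$R_0\ge a+c-\tau_3a,\qquad R_0+R_0'=a+d+\min\{c+C_1,\ e+h-\tau_1e\}.$$

By (10), it is enough to split $1-\tau_2$ into $\tau_1+\tau_3$ so that

$$\tau_3a\le\delta(a+c),\qquad\tau_1e\le e-g+\delta'(a+g+h).\tag{12}$$

If $a=0$, take $\tau_1=0$. If $a>0$ and $g=0$, take $\tau_3=0$. In the remaining case $a,g,e>0$. Using $g\le c$, $g\le e$ and $\Psi(a/g,h/g)\ge0$, the two upper limits that (12) places on $\tau_3$ and $\tau_1$ add up to at least

$$
\begin{aligned}
1-\frac ge+\frac ge\Big[\delta\Big(1+\frac ga\Big)+\delta'\Big(1+\frac ag+\frac hg\Big)\Big]
&\ge1-\frac ge+\frac ge\cdot\frac h{g+h}\\
&\ge1-\frac g{e+h}\ \ge\ 1-\tau_2 .
\end{aligned}
$$

So the split exists, and $(\delta,\delta')$ is admissible. Taking $\delta=\delta'=1/9$ gives $\rho\ge8/9$, with equality for the 16-input channel of Section IV-A.

Finally, consider the keyed channel with independent uniform inputs and $U=X'$. The informations $a,e,h$ equal the channel parameters, while $c=e$ and $d=0$. Take $\tau_2=1-\theta$ and either $\tau_1=\theta$ or $\tau_3=\theta$. Lemma 1 gives the pairs

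$$(a+e,\ \theta h)\qquad\text{and}\qquad(a+e-\theta a,\ h+\theta a).$$

These are the endpoints of the face (3). With Remark 1, this completes the proofs of Proposition 1 and Theorem 1. ∎

## VI. Proof of Theorem 2

### A. Direct part

The inequality $\rho\ge8/9$ is contained in Theorem 1.

### B. Converse part

Proposition 2 implies $\rho\le(\frac{16}3L+3)/(6L-2)$, which tends to $8/9$ as $q\to\infty$. It remains to prove that proposition.

Take independent uniform inputs and $U=A$. There are $q^3$ polynomials, and $q^2$ of them pass through each point. Hence

$$I(U,X_1;Y)=I(X,X_1;Y)=I(X;Y,Y_1|U,X_1)=2L.$$

The polynomial $s\mapsto\Pi(s)+Ts$ is nonconstant with probability $1-q^{-2}$, and is then at most two-to-one. Therefore

$$I(X;Y,Y_1|X_1)=3L+H(G|T,\Pi)\ge3L+(1-q^{-2})(L-1)\ge4L-2.$$

This shows that $(2L,2L-2)\in\mathcal O$. The bound (4) rests on the following inequality.

**Lemma 2.** *Let $(U,A,\Pi)$ have any law under which $A$ lies on $\Pi$, and let $T$ be uniform and independent of them. Then*

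$$H(\Pi|U)-H(G|T,U)\le\tfrac23\big[H(\Pi)-H(G|T)+L\big]+3.\tag{13}$$

*Proof.* Write $p$ for all probability mass functions. Two distinct points give the same value of $G$ for at most one $T$. So, given $(U,A)=(u,\alpha)$, the mean of $p(G|T,u)$ is at most $p(\alpha|u)+1/q$. By Jensen's inequality,

$$H(G|T,U)\ge-\mathbb E\log\big(p(A|U)+1/q\big).$$

Entropy is at most cross-entropy, and $p(G|T)\ge p(A)$. Hence

$$H(G|T)\le-\mathbb E\log\frac{p(G|T)+1/q}{2}\le1+L-\mathbb E\log\big(1+qp(A)\big).$$

Define

$$\omega(\alpha,\pi)=\Big(\frac{p(\pi)}{1+qp(\alpha)}\Big)^{2/3},\qquad\Omega=\frac{p(A|U)+1/q}{p(\Pi|U)}\,\omega(A,\Pi).$$

The two entropy bounds give

$$H(\Pi|U)-H(G|T,U)-\tfrac23\big[H(\Pi)-H(G|T)+L\big]\le\tfrac23+\mathbb E\log\Omega.$$

By Jensen's inequality it suffices to prove $\mathbb E\Omega\le4$.

Write $\alpha\in\pi$ when the point $\alpha$ lies on $\pi$. Then

$$
\begin{aligned}
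\mathbb E\Omega&=\sum_{u,\pi:\,p(u,\pi)>0}\ \sum_{\alpha\in\pi}p(u)\,p(\alpha|\pi,u)\big(p(\alpha|u)+1/q\big)\,\omega(\alpha,\pi)\\
&\le\sum_\pi\sum_{\alpha\in\pi}p(\alpha)\,\omega(\alpha,\pi)+\frac1q\sum_\pi p(\pi)^{2/3}.
\end{aligned}\tag{14}
$$

For the first term we used $p(\alpha|\pi,u)\le1$. For the second we used $\omega(\alpha,\pi)\le p(\pi)^{2/3}$ and summed over $\alpha$. The second term is at most 1 by Hölder's inequality, since there are $q^3$ polynomials.

On each $\pi$, call the two points of largest marginal probability $p(\alpha)$ *heavy*, breaking ties arbitrarily. The arithmetic–geometric mean inequality gives

$$p(\alpha)\,\omega(\alpha,\pi)\le\Big(\frac{p(\alpha)}{q^2}\Big)^{1/3}p(\pi)^{2/3}\le\frac{p(\alpha)}{3q^2}+\frac{2p(\pi)}3.$$

Each point lies on $q^2$ polynomials, and each polynomial has two heavy points. The heavy pairs thus contribute at most $\frac13+\frac43$ to the first term of (14).

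Let $s(\pi)$ be the sum of $p(\alpha)$ over the other points of $\pi$. Deleting any two points of $\pi$ leaves total mass at least $s(\pi)$. Consequently

$$s(\pi)^3\le\sum_{\substack{\alpha,\alpha',\alpha''\in\pi\\ \text{distinct}}}p(\alpha)p(\alpha')p(\alpha''),$$

where the triples are ordered. Three distinct points lie on at most one polynomial, so $\sum_\pi s(\pi)^3\le1$. By Hölder's inequality, the remaining pairs contribute at most $\sum_\pi p(\pi)^{2/3}s(\pi)\le1$. Altogether, $\mathbb E\Omega\le1+\frac53+1<4$. ∎

Now take a sequence of reliable codes, and put $W=X_1^n$, a function of $\Pi^n$. For a random variable $V$, define

$$\Phi(V)=H(\Pi^n|V)-H(Y'^n|V)+nL.$$

Summing the differences $H(\Pi^i,Y'^{\,n}_{i+1}|V)-H(\Pi^{i-1},Y'^{\,n}_i|V)$ over $i$ gives

$$\Phi(V)=\sum_{i=1}^n\Big[H(\Pi_i|V,\Pi^{i-1},Y'^{\,n}_{i+1})-H(Y'_i|V,\Pi^{i-1},Y'^{\,n}_{i+1})+L\Big].$$

Let $V_i=(W,\Pi^{i-1},Y'^{\,n}_{i+1})$. Both $X^n$ and $W$ are functions of the messages, so $T_i$ is independent of $(m,V_i,X_i)$. For $V=W$, the $i$th summand is therefore $H(\Pi_i|V_i)-H(G_i|T_i,V_i)$. For $V=(m,W)$ it is the same expression, conditioned also on $m$. Apply Lemma 2 with $U=m$, conditionally on each value of $V_i$. Averaging and summing over $i$ yields

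$$\Phi(m,W)-\tfrac23\Phi(W)\le n\big(\tfrac23L+3\big).\tag{15}$$

Put

$$K=H(W,Y'^n)-nL,\qquad\Delta=H(Y'^n|m,W)-nL.$$

The alphabet sizes give $K\le2nL$. Since $W$ is a function of $\Pi^n$, we also have $K=H(\Pi^n)-\Phi(W)\le3nL-\Phi(W)$. Combining these bounds with weights $4/3$ and $2/3$,

$$2K\le\tfrac{14}3nL-\tfrac23\Phi(W).\tag{16}$$

By Fano's inequality,

$$n(R-\epsilon_n)\le I(m;W,Y'^n)=K-H(W|m)-\Delta.$$

The signals $W$ and $Y_2^n$ are generated from $\Pi^n$, so

$$
\begin{aligned}
n(R'-\epsilon_n)&\le I(m';\Pi^n,Y'^n|m)\\
&=H(\Pi^n|m)+H(Y'^n|m,\Pi^n)-nL\\
&\le H(W|m)+H(\Pi^n|m,W)+\Delta\\
&=H(W|m)+\Phi(m,W)+2\Delta .
\end{aligned}
$$

Hence $n(2R+R'-3\epsilon_n)\le2K+\Phi(m,W)$. By (15) and (16), the right side is at most $n(\frac{16}3L+3)$. This proves (4). ∎

## VII. Proof of Theorem 3

### A. Direct part

Let $C_0$ be the capacity of the reliable link. The relay can send its description of each block during the next block, using channel codes. Since $\Gamma$ is continuous, we may treat both links as noiseless.

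The pairs $(\Gamma(C_0),0)$ and $(0,\Gamma(C_0+C_1))$ lie in $\mathcal C$. By (1) and (9), every pair in $\mathcal O$ has $R\le\Gamma(C_0)$ and $R'\le\Gamma(C_0+C_1)$. Equal time sharing gives $\rho\ge1/2$.

If $C_1>\log|\mathcal Y_1|$, let the helper carry all of $Y_1^n$. Use the notation of Section V-B, with $X_1$ independent of $(U,X)$ and $\tau_2(e+h)\le c$. Divide each block in the proportions $\tau_1,\tau_2,\tau_3$.

- In the first part, use superposition coding for the degraded broadcast channel with outputs $(Y',Y_1)$ and $Y'$ [18, Ch. 5]. It carries $m$ at rate $I(U;Y')=a$ and $m'$ at rate $I(X;Y',Y_1|U)=d+h$.
- In the second part, use a relay code with link rate $e+h$. It carries $m$ at rate $\Gamma(e+h)\ge a+d+e+h$. The reliable link, used over a whole block, supports this because $\tau_2(e+h)\le c\le C_0$.
- In the third part, use a point-to-point code for the output $(Y',Y_1)$. It carries $m'$ at rate $a+d+e+h$.

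This achieves (11). The choice of the $\tau_j$ in Section V-B then shows that all losses satisfying (2) are admissible.

### B. Converse part

The 16-input keyed channel with $C_1>3$ shows that $8/9$ cannot be improved. Proposition 3 gives $\rho\le(k+2)/(2k-1)$, which tends to $1/2$. We now prove that proposition.

For every input, $(J',N)$ is uniform and independent of $(J,D)$. The law of $Y$ can therefore be simulated from $Y_1$, so the channel is stochastically degraded.

Given any input, $Y$ is uniform on half of its alphabet. The pair $(Y,Y_1)$ is equivalent to $(J,J',D,N,Z)$, which is uniform on a fraction $2^{-k}$ of its alphabet. Hence $\Gamma(r)\le\min\{1+r,k\}$. For $\mu=0$ and uniform $\xi$, we have $I(X;Y)=1$ and $I(X;Y_1)=k$. Decode-and-forward [2] thus achieves $\min\{1+r,k\}$, and the channel is cut-set tight.

For $\mu=1$, uniform $\xi$ and $U=\xi_1$,

$$I(U;Y)=I(X;Y)=1,\qquad I(X;Y,Y_1)=k,\qquad I(X;Y,Y_1|U)=k-1.$$

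So $(1,k-1)\in\mathcal O$ when $C_1=k-1$.

To bound $\mathcal C$, put $E=\xi$ if $\mu=0$, and $E=(\xi_1,\dots,\xi_1)\in\mathbb F_2^k$ if $\mu=1$. In both modes $D_J=E_J$. By Fano's inequality and (5),

$$n(R-\epsilon_n)\le I\big(m;(E_J)^n\big|J^n\big)\le n-\tfrac1kH(E^n|m).\tag{17}$$

Let $F=(J^n,D^n,Y_2^n)$. The law of $Y_1^n$ depends on the messages only through $(E^n,\mu^n)$, and so does the law of $(F,J'^n)$. Revealing $E^n$, $\mu^n$ and $D^n$ to the decoder gives

$$
\begin{aligned}
n(R'-\epsilon_n)&\le H(E^n,\mu^n|m)+I(m';N^n|F,J'^n,E^n,\mu^n,m)\\
&\le H(E^n|m)+n+n(k-1)-H(N^n|F,J'^n,m,m').
\end{aligned}
$$

Given the messages, $\eta^n$ is independent of $(Z^n,F,J'^n)$. The relay does not see $J'^n$, which is therefore independent of $(Z^n,F,m,m')$. Conditioning on $\eta^n$ and applying (5), we obtain

$$H(N^n|F,J'^n,m,m')\ge\tfrac1kH(Z^n|F,m,m')\ge n(k-1)-\frac{nC_1}k.$$

The last step holds because $Z^n$ is independent of $(J^n,D^n,m,m')$ and the helper conveys at most $nC_1$ bits. Since $C_1<k$,

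$$n(R'-\epsilon_n)\le H(E^n|m)+2n.$$

Adding $k$ times (17) gives $kR+R'\le k+2$. ∎

## References

[1] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Prob.*, vol. 3, pp. 120–154, 1971.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 572–584, 1979.

[3] A. El Gamal and M. Aref, "The capacity of the semideterministic relay channel," *IEEE Trans. Inf. Theory*, vol. 28, p. 536, 1982.

[4] T. M. Cover and Y.-H. Kim, "Capacity of a class of deterministic relay channels," arXiv:cs/0611053.

[5] M. Aleksic, P. Razaghi, and W. Yu, "Capacity of a class of modulo-sum relay channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, 2009.

[6] Y. Steinberg, "Channels with cooperation links that may be absent," *Proc. IEEE ISIT*, pp. 1947–1951, 2014.

[7] W. Huleihel and Y. Steinberg, "Channels with cooperation links that may be absent," *IEEE Trans. Inf. Theory*, vol. 63, pp. 5886–5906, 2017.

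[8] D. Itzhak and Y. Steinberg, "The broadcast channel with degraded message sets and unreliable conference," *IEEE Trans. Inf. Theory*, vol. 67, pp. 5623–5650, 2021.

[9] Y. Steinberg, "Relay channels with unreliable helpers," arXiv:2401.09256.

[10] Y. Liang and G. Kramer, "Rate regions for relay broadcast channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[11] Z. Goldfeld, H. H. Permuter, and G. Kramer, "Duality of a source coding problem and the semi-deterministic broadcast channel with rate-limited cooperation," arXiv:1405.7812.

[12] R. Karasik, O. Simeone, and S. Shamai, "Robust uplink communications over fading channels with variable backhaul connectivity," arXiv:1301.6938.

[13] A. Steiner and S. Shamai, "Broadcast approach for the information bottleneck channel," arXiv:2004.14464.

[14] R. Kolte, A. Özgür, and H. Permuter, "Cooperative binning for semideterministic channels," arXiv:1508.05149.

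[15] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, pp. 23–37, 1986.

[16] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, pp. 50–57, 1954.

[17] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, pp. 1915–1923, 1995.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
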